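# On the Non-Recoverability of Causal Relations from Temporal Aggregates at Every Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much of a nonlinear causal process can be recovered from its sums over non-overlapping windows. Fan, Gong and Zhang (2024) showed that aggregation generally destroys additive noise structure and conditional independence. We show that it can replace them by the exact signature of a different graph, at all aggregation levels $k\ge2$ at once.

Take any stationary Markov chain with a lower semicontinuous transition density, and any summary graph in which one vertex reaches all others. We construct a nonlinear VAR(1) on that graph whose aggregated time series has exactly the same law as that of the chain, for every $k\ge2$. For arbitrary graphs observed with Gaussian measurement noise we give a complete classification: two graphs generate the same aggregated laws if and only if the same sets of vertices have a common ancestor. We also construct a smooth, nearly linear additive noise model $X\to Y$ with Gaussian noise whose aggregates are i.i.d. and follow a linear non-Gaussian model $\overline Y\to\overline X$ at every level.

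## 1. Introduction

Many data sets record totals over periods much longer than the time a cause needs to act. This is a classical explanation of instantaneous causal relations (Fisher, 1970; Granger, 1988). It is also used to justify applying methods such as PC (Spirtes et al., 2000), LiNGAM (Shimizu et al., 2006) and additive noise models (Hoyer et al., 2008) to such data.

Fan, Gong and Zhang (2024) asked when the output of these methods agrees with the underlying process, which they model as a general nonlinear VAR(1). They found that additive noise structure rarely survives aggregation, and that chains and forks usually lose their conditional independence. They also gave positive results for colliders and for partially linear models, and proposed supplying the skeleton as a prior.

This leaves room for a stronger positive theory. If aggregation only destroys structure, an analyst who does find an exact additive noise model or an exact conditional independence might trust it. Dependence between successive windows, or agreement across aggregation levels, might supply further evidence. We show that none of this evidence suffices in the general model, even with infinite data.

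### 1.1 Contributions

1. **The causal arrow can reverse.** A smooth additive noise model, identifiable before aggregation, can become an identifiable model in the opposite direction at every level $k\ge2$ (Theorem 3.1).
2. **Every rooted graph imitates every regular process** (Theorem 4.1). A single process can also display any prescribed DAG at each level (Corollary 4.2).
3. **Common ancestry is the exact invariant.** Under Gaussian measurement noise, we give a necessary and sufficient condition for one graph to reproduce all aggregated laws of another (Theorem 4.3).
4. **Smoothness does not restore identifiability.** All rooted graphs share aggregated laws even among bounded models with $C^\infty$ transition densities (Theorem 5.1).

### 1.2 Related work

Gong et al. (2017) proved that, under technical conditions, a linear non-Gaussian VAR is identifiable from its aggregated time series within the linear class. Theorem 4.1 shows that this fails for every such model with lower semicontinuous noise densities once general nonlinear competitors are admitted.

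Luo et al. (2026) study the pooling of i.i.d. units and show that a strict form of functional consistency forces affine mechanisms. Breitung and Swanson (2002) describe spurious instantaneous causality in linear models, and Stoyanov (2026) proves that conditional means of aggregated Lévy increments become linear. These last two results concern large $k$. We know of no earlier construction that matches a prescribed aggregated law exactly, at all levels, on a prescribed graph.

Several ingredients of our proofs are borrowed.

- Shah and Peters (2020) hide one variable in the low-order digits of another to prove the hardness of conditional independence testing. Their embedding perturbs the law, whereas we must leave the aggregated law unchanged.
- We achieve this with a variant of the one-time pad (Shannon, 1949) and the auxiliary variables of Edwards and Sokal (1988).
- The necessity half of Theorem 4.3 is a common-ancestor inequality of a known type (Steudel and Ay, 2015; Kela et al., 2020). The new part is sufficiency.

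Non-Gaussian processes that share many marginals with a Gaussian process were constructed, without causal constraints, by Föllmer et al. (2000) and Parthasarathy (2012).

## 2. Preliminary

### 2.1 VAR Models and Aggregation Equivalence

A *summary graph* $G$ is a directed graph on $\{1,\dots,d\}$. Self-lags are always allowed and are not drawn. Every vertex counts as its own ancestor and descendant. We call $G$ *rooted* if some vertex is an ancestor of all vertices. Chains, forks and directed cycles are rooted, while the collider is not.

**Definition 2.1 (VAR on a Graph).** Fix $\ell\in\{0,1\}$. A *VAR on $G$* is a stationary process $(X_t,N_t)_{t\in\mathbb Z}$ with $X_t\in\mathbb R^d$ and
$$X_{v,t}=f_v\big(X_{v,t-1},\,X_{\mathrm{pa}(v),t-\ell},\,N_{v,t}\big)\quad\text{a.s.}$$
The $f_v$ are Borel, the $N_{v,t}$ are mutually independent, and $N_t$ is independent of $(X_s,N_s)_{s<t}$.

The VAR is *noise-driven* if $X_{v,t}$ is a function of the noises of the ancestors of $v$ up to time $t$. An edge $u\to v$ is *active* if $X_{u,t-\ell}$ and $X_{v,t}$ are dependent given any set of variables taken from their own pasts and from the other components.

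The case $\ell=1$ is the time-delay model of Fan et al. The case $\ell=0$, for which $G$ must be acyclic, is their aligned model. We take both in the stationary regime, and the results of Sections 4 and 5 hold for both. If $\ell=1$ and all edges are active, then $G$ is the Granger causality graph, so the unaggregated law determines it.

**Definition 2.2 (Aggregation Equivalence).** We write $X\approx X^*$ if, for every partition of $\mathbb Z$ into finite intervals of length at least two, the two sequences of window sums have the same law.

In particular, the whole aggregated time series agree in law at each level $k\ge2$. No procedure can distinguish $X$ from $X^*$, even from independent trajectories aggregated at different levels. A window sum is denoted by $\overline X$.

### 2.2 Masks

Call $T\subset\mathbb Z$ *sparse* if it contains no two consecutive integers. The window boundaries in Definition 2.2 form a sparse set. Throughout, $q=100$.

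**Definition 2.3 (Mask Form).** A process $X^*$ has *mask form over $G$* if
$$X^*_{v,t}=U_{v,t}+H^*_{v,t}-H^*_{v,t-1},$$
and there are independent stationary sequences $\omega_s=(\omega_{s,t})_t$ in standard Borel spaces, one for each vertex $s$, such that:

1. $U_{v,t}$ and an integer $n_{v,t}\ge0$ are time-homogeneous functions of $(\omega_{s,\le t}:s\in\mathrm{An}_G(v))$;
2. given $\omega$, the *masks* $H^*_{v,t}$ are independent and uniform on $[0,q^{-n_{v,t}}]$.

Masks cancel inside a window, so aggregated data involve them only on a sparse set. We may therefore couple adjacent masks, provided the law on every sparse set is unchanged. This freedom is enough to let each variable carry all the information its descendants need.

**Proposition 2.4 (Realization).** *If $X^*$ has mask form over $G$, there is a VAR on $G$ with all edges active, of the form*
$$X_{v,t}=U_{v,t}+H_{v,t}-H_{v,t-1},\qquad H_{v,t}\in[0,q^{-n_{v,t}}],$$
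*such that $(\omega,(H_t)_{t\in T})$ and $(\omega,(H^*_t)_{t\in T})$ have the same law for every sparse $T$. In particular $X\approx X^*$. If each $\omega_s$ is i.i.d., then $X$ is noise-driven.*

The proof is in Appendix A.

## 3. Functional Consistency: Reversal of the Causal Arrow

A pair $(X,Y)$ admits an additive noise model (ANM) $X\to Y$ if $Y=g(X)+N$ for some $g$ and some $N$ independent of $X$. Functional consistency (Fan et al., Definition 3.2) asks that the aggregates admit an ANM in the true direction and in no other. Both requirements can fail together.

**Theorem 3.1 (Exact Reversal).** *For every $\varepsilon\in(0,1)$ there are a $C^\infty$ function $f$ with $|f(x)-x|+|f'(x)-1|\le\varepsilon$ for all $x$, and a stationary aligned model*
$$X_t=f_X(X_{t-1},N_{X,t}),\qquad Y_t=f(X_t)+N_{Y,t},\qquad N_{Y,t}\sim\mathcal N(0,1),$$
*with the following properties.*

1. *The pair $(X_t,Y_t)$ admits no ANM $Y\to X$.*
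2. *For every $k\ge2$, the aggregated pairs are i.i.d. and satisfy*
$$\overline X=\tfrac12\overline Y+e,\qquad e\perp\!\!\!\perp\overline Y,$$
*where both $\overline Y$ and $e$ are non-Gaussian.*
3. *For every $k\ge2$, the aggregated pair admits no ANM $\overline X\to\overline Y$.*

The proof is in Appendix B. The aggregated data meet all the distributional assumptions of LiNGAM and show no serial dependence. At the population level, both LiNGAM and the ANM criterion return the wrong direction.

**Remark 3.2.** The cause's own mechanism $f_X$ is only Borel. For the law of a single window at $k=2$, the cause can instead be a reversible Markov chain for which $(X_1,X_2)$ has a $C^\infty$ density. This is also proved in Appendix B.

## 4. Conditional Independence Consistency: What the Graph Constrains

### 4.1 Rooted Graphs

Call $X^*$ *regular* if it is a stationary Markov chain on $\mathbb R^d$ with a finite, jointly lower semicontinuous transition density $p(x'\mid x)$. Examples are nondegenerate Gaussian VARs, and additive noise VARs and i.i.d. acyclic additive noise models with continuous mechanisms and continuous or uniform noise densities.

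**Theorem 4.1 (Universality of Rooted Graphs).** *For every rooted $G$ and every regular $X^*$, there is a VAR $X$ on $G$, with all edges active, such that $X\approx X^*$.*

The proof is in Appendix C. Three choices of target illustrate the theorem.

- **A Gaussian collider.** The fork $X\leftarrow Y\to Z$ can produce aggregates that are i.i.d., Gaussian and faithful to $X\to Y\leftarrow Z$. The skeletons agree, so a skeleton prior does not prevent the false v-structure. This is compatible with Remark 4.3 of Fan et al., which assumes faithfulness to a graph that includes the aggregates.
- **White noise.** A process in which every component Granger-causes every other can have independent Gaussian white noises as its aggregates.
- **A linear non-Gaussian VAR.** An exact linear fit at every level certifies neither linearity nor any edge of the fitted graph.

The apparent graph can also vary arbitrarily with the level.

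**Corollary 4.2 (Any DAG at Each Level).** *Let $G$ be rooted, and let $G_2,G_3,\dots$ be any DAGs on its vertices. There is one VAR on $G$, with all edges active, whose level-$k$ window sum is Gaussian, Markov and faithful to $G_k$ for every $k\ge2$.*

Thus, for a chain or a fork, the set of levels $k\ge 2$ at which $\overline X\perp\!\!\!\perp\overline Z\mid\overline Y$ can be any subset of $\{2,3,\dots\}$. Appendix C derives the corollary from Proposition 2.4.

### 4.2 A Necessary and Sufficient Condition for General Graphs

Let $\mathcal C(G)$ be the family of vertex sets that have a common ancestor in $G$. Let $\mathcal A(G)$ be the set of $\approx$-classes of processes $X+\sigma W$. Here $X$ is a noise-driven VAR on $G$, $\sigma>0$, and $W$ is independent standard Gaussian white noise in $\mathbb R^d$.

**Theorem 4.3 (Classification of Summary Graphs).** *For graphs $G,G'$ on the same vertices,*
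$$\mathcal A(G')\subseteq\mathcal A(G)\iff\mathcal C(G')\subseteq\mathcal C(G).$$
*When the inclusion holds, the model on $G$ can be chosen with all edges active. When it fails, at each fixed level some linear Gaussian model on $G'$ has a window covariance that no member of $\mathcal A(G)$ attains.*

The proof is in Appendix C. The collider independence of Fan et al. reflects the fact that $\{X,Z\}\notin\mathcal C(G)$. Theorem 4.3 shows that, with measurement noise, every constraint a graph places on aggregated data is determined by $\mathcal C(G)$. This covers equalities and inequalities, both within and across windows.

## 5. Smooth Models

The mechanisms in Section 4 read infinitely many digits of their arguments. If the target is allowed a small perturbation, finitely many digits suffice.

**Theorem 5.1 (Smooth Non-Identifiability).** *Let $X^*$ be a stationary Markov chain on a finite subset of $\mathbb R^d$, and let $\varepsilon>0$. There is a stationary process $X^\circ$ with $\|X^\circ_t-X^*_t\|_\infty\le\varepsilon$ and the following property. Every rooted graph carries a bounded VAR $X\approx X^\circ$ with all edges active, mechanisms that are $C^\infty$ in the state, and a $C^\infty$ transition density.*

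The same $X^\circ$ serves all rooted graphs, so these smooth models are exactly indistinguishable from one another. The proof is in Appendix D.

## 6. Conclusion and Limitation

In the general nonlinear VAR model, a perfect fit to aggregated data does not establish an edge or its direction. Under Gaussian measurement noise, the graph constrains the aggregated law only through common ancestry.

Two features of the setting are essential. Windows must have length at least two, since unaggregated data determine the Granger graph. Self-lags cannot be dropped either. An aligned model without them is i.i.d., and its characteristic function is determined by its square and its cube.

**Limitations.** These are worst-case constructions, and they do not rule out generic identifiability. Their edges are active, but we do not claim full faithfulness of the unaggregated process. The mechanisms in Section 4 are only Borel, and the densities in Section 5 are not everywhere positive. We do not settle the case where every equation, including that of each source, has additive noise with full support.

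## References

- Breitung, J. and Swanson, N. (2002). Temporal aggregation and spurious instantaneous causality in multiple time series models. *J. Time Series Analysis* 23.
- Edwards, R. and Sokal, A. (1988). Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev. D* 38.
- Fan, S., Gong, M. and Zhang, K. (2024). On the recoverability of causal relations from temporally aggregated i.i.d. data. *ICML*.
- Fisher, F. (1970). A correspondence principle for simultaneous equation models. *Econometrica* 38.
- Föllmer, H., Wu, C.-T. and Yor, M. (2000). On weak Brownian motions of arbitrary order. *Ann. Inst. H. Poincaré Probab. Statist.* 36.
- Gong, M., Zhang, K., Schölkopf, B., Glymour, C. and Tao, D. (2017). Causal discovery from temporally aggregated time series. *UAI*.
- Granger, C. (1988). Some recent developments in a concept of causality. *J. Econometrics* 39.
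- Hoyer, P., Janzing, D., Mooij, J., Peters, J. and Schölkopf, B. (2008). Nonlinear causal discovery with additive noise models. *NIPS*.
- Kela, A., von Prillwitz, K., Åberg, J., Chaves, R. and Gross, D. (2020). Semidefinite tests for latent causal structures. *IEEE Trans. Inf. Theory* 66.
- Luo, G., Sun, B. and Zhang, K. (2026). On the recoverability of causal relations from bulk gene expression data. arXiv:2606.00568.
- Parthasarathy, K. R. (2012). Partially Gaussian stationary stochastic processes in discrete time. arXiv:1210.7773.
- Shah, R. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.
- Shannon, C. (1949). Communication theory of secrecy systems. *Bell System Tech. J.* 28.
- Shimizu, S., Hoyer, P., Hyvärinen, A. and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *JMLR* 7.
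- Spirtes, P., Glymour, C. and Scheines, R. (2000). *Causation, Prediction, and Search*, 2nd ed. MIT Press.
- Steudel, B. and Ay, N. (2015). Information-theoretic inference of common ancestors. *Entropy* 17.
- Stoyanov, S. (2026). Stability of linear models under temporal aggregation. *Econometric Theory* 42.

## A. Proof of the Realization Proposition

**Lemma A.1 (Encoding in Masks).** *Let $(E_t)$ be stationary in a standard Borel space. Suppose that $E_{t-1}$, $U_t\in\mathbb R$ and an integer $n_t\ge0$ are time-homogeneous Borel functions of $E_t$. There are i.i.d. keys $K_t$, independent of $E$, and masks $H_t\in[0,q^{-n_t}]$ that are a fixed Borel function of $M_t=(E_t,K_{\le t})$, such that:*

*(a) for sparse $T$, given $E$, the masks $(H_t)_{t\in T}$ are independent and uniform on their intervals;*

*(b) $X_t=U_t+H_t-H_{t-1}$ and $M_t$ are almost surely Borel functions of each other.*

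*Proof.* Let $K_t=(R_{t,n},C_{t,n})_{n\ge1}$, where the $R_{t,n}$ are uniform on $\mathbb Z_q$, the $C_{t,n}$ are fair bits, and all are independent. Call $n$ the *position* of a key entry.

Encode $M_t$ injectively by bits $b_1(M_t),b_2(M_t),\dots$. Choose the encoding so that bit $i$ depends either on $E_t$ alone, in which case put $m(i)=0$, or on a single key entry, whose position we call $m(i)$. Choose disjoint infinite sets $P_i\subset\{n:n>m(i)\}$. Put
$$s_{t,n}=\tfrac q2\,b_i(M_t)-\lfloor q^nU_t\rfloor\qquad(n\in P_i),$$
and $s_{t,n}=0$ at all other positions. Define digits in $\{0,\dots,q-1\}$, and then the masks, by
$$h_{t,n}\equiv\begin{cases}R_{t,n},&C_{t,n}=0,\\ R_{t-1,n}+s_{t,n},&C_{t,n}=1,\end{cases}\pmod q,\qquad H_t=\sum_{n>n_t}h_{t,n}q^{-n}.$$

Let $\mathcal F_n$ be generated by the whole sequence $E$ and by all key entries, at all times, with position at most $n$. Since $n>m(i)$ on $P_i$, the shift $s_{t,n}$ is $\mathcal F_{n-1}$-measurable. The digit $h_{t,n}$ is $\mathcal F_n$-measurable.

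(a) Condition on $\mathcal F_{n-1}$ and on all coins at position $n$. For sparse $T$, the indices $t-C_{t,n}$, $t\in T$, are distinct. Hence the digits $(h_{t,n})_{t\in T}$ are known shifts of distinct uniform variables. They are therefore i.i.d. uniform and independent of $\mathcal F_{n-1}$. By induction on $n$, all digits with $t\in T$ are i.i.d. uniform and independent of $E$.

(b) Since $M_t$ determines $M_{t-1}$, it determines $X_t$. For the converse, fix $t$ and put
$$D_n=\lfloor q^nU_t\rfloor+h_{t,n}-h_{t-1,n}.$$
For $n>\max(n_t,n_{t-1})$, the number $q^{n-1}X_t$ is within $2/q$ of $D_n/q$ modulo one.

Let $n\in P_i$ and condition on $\mathcal F_{n-1}$. With probability $1/4$ we have $(C_{t-1,n},C_{t,n})=(0,1)$, and then $D_n\equiv\frac q2b_i(M_t)\pmod q$. In the other three cases, $h_{t,n}$ and $h_{t-1,n}$ use different variables $R$, so $D_n$ is uniform modulo $q$. Therefore
$$\mathbb E\big[\cos(2\pi D_n/q)\mid\mathcal F_{n-1}\big]=\tfrac14(-1)^{b_i(M_t)}.$$
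By the strong law for bounded martingale differences, the averages of $\cos(2\pi D_n/q)$ along $P_i$ converge almost surely to this value.

Replacing $D_n/q$ by $q^{n-1}X_t$ changes all but finitely many terms by at most $4\pi/q<1/4$. So $b_i(M_t)=1$ exactly when the averages of $\cos(2\pi q^{n-1}X_t)$ along $P_i$ have negative limit superior. This recovers every bit of $M_t$ from $X_t$. ∎

*Proof of Proposition 2.4.* Give each edge $u\to v$ its own independent sequence of fair bits $\beta_{uv,t}$. For $s\in\mathrm{An}(v)$, let $\rho(s,v)<d$ be the length of a shortest directed path from $s$ to $v$. Let $E_{v,t}$ consist of:

- the history of $\omega_s$ up to time $t+d-\ell\rho(s,v)$, for each $s\in\mathrm{An}(v)$;
- the history of $\beta_{vw}$ up to time $t$, for each edge $v\to w$;
- the history of $\beta_{uv}$ up to time $t-\ell$, for each edge $u\to v$.

Then $E_{v,t}$ determines $E_{v,t-1}$, $U_{v,t}$ and $n_{v,t}$. Apply Lemma A.1 at every vertex, with keys independent of each other and of $(\omega,\beta)$. Part (a) gives the stated equality of laws. The sum of $X_v$ over a window $(a,b]$ is $\sum_{a<t\le b}U_{v,t}+H_{v,b}-H_{v,a}$, so $X\approx X^*$.

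*Structural equations.* Generate each $\omega_v$ from its conditional law given its past, as
$$\omega_{v,t+d}=F_v(\omega_{v,<t+d},\eta_{v,t}),$$
with $\eta_{v,t}$ uniform and independent of the past. Kolmogorov's extension theorem gives a jointly stationary version, and we take these versions independent over $v$. If $\omega_v$ is i.i.d., simply take $\eta_{v,t}=\omega_{v,t+d}$. Set
$$N_{v,t}=\big(\eta_{v,t},\,K_{v,t},\,(\beta_{vw,t})_w\big).$$
These noises are mutually independent, and $N_t$ is independent of all earlier states and noises.

Consider an entry of $M_{v,t}$ that is not determined by $(M_{v,t-1},N_{v,t})$. There are two kinds.

- A bit $\beta_{uv,t-\ell}$ belongs to $M_{u,t-\ell}$.
- An entry $\omega_{s,t+d-\ell\rho(s,v)}$ with $s\ne v$ belongs to $M_{u,t-\ell}$, where $u$ precedes $v$ on a shortest path from $s$.

So $M_{v,t}$ is a function of $(M_{v,t-1},M_{\mathrm{pa}(v),t-\ell},N_{v,t})$. Part (b) turns this into a structural equation for $X_{v,t}$. In the i.i.d. case, $M_{v,t}$ consists of noises of ancestors up to time $t$, so $X$ is noise-driven.

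*Active edges.* Both $X_{u,t-\ell}$ and $X_{v,t}$ determine the fair bit $\beta_{uv,t-\ell}$. This bit is independent of their pasts and all other components taken together. Hence $u\to v$ is active. ∎

We will use two elementary facts to put processes in mask form.

**Fact A.2 (Slicing).** Let $\Gamma$ have a finite lower semicontinuous density $g$, and draw $A$ uniformly from $(0,g(\Gamma))$. The open set $\{g>A\}$ is partitioned by its maximal half-open $q$-adic intervals of length at most one. Let $a+[0,q^{-n})$ be the one that contains $\Gamma$. Given $A$, the variable $\Gamma$ is uniform on $\{g>A\}$. Hence, given $(a,n)$, the variable $\Gamma-a$ is uniform on $[0,q^{-n})$.

**Fact A.3 (White Noise).** If $\Gamma_t,\Gamma'_t$ are i.i.d. $\mathcal N(0,\tau^2)$, then
$$\Gamma_t+\Gamma_{t-1}+\Gamma'_t-\Gamma'_{t-1}$$
is Gaussian white noise of variance $4\tau^2$, because the lag-one covariances cancel. Slicing each $\Gamma'_t$ puts this noise in mask form, with the i.i.d. sequence $\omega_t=(\Gamma_t,a_t,n_t)$.

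## B. Proofs for Functional Consistency

*Proof of Theorem 3.1.* Let $B_t,B'_t$ be independent fair bits and put $m_t=2B_t+B'_t$. Let $\Gamma_t$ be i.i.d. $\mathcal N(0,\tau^2)$, independent of the bits. With $\tau\ge1$ and $\kappa>0$ to be chosen, put
$$U_t=\Gamma_t+\Gamma_{t-1}+\kappa(B_t+B'_t/2).$$
We add Gaussian masks that make $m_t$ readable by a smooth function. Write $\|\cdot\|$ for distance to $\mathbb Z$, and $|\cdot|_q$ for cyclic distance in $\mathbb Z_q$.

**Step 1: decoding sets.** For $m\in\{0,1,2,3\}$, let $F_m$ be the set of $x\in\mathbb R$ for which some $j\in\mathbb Z_q$ satisfies
$$\|x-j/q\|\le6/q,\qquad \|q^ix-m/4\|\le6/q\quad\text{for all }1\le i\le q\text{ with }|i-j|_q\le10.$$
These sets are closed and 1-periodic. They are also disjoint. Indeed, if $x\in F_m\cap F_{m'}$ with witnesses $j,j'$, then $|j-j'|_q\le12$. Some $i$ is within 10 of both, so $\|(m-m')/4\|\le12/q<1/4$, and $m=m'$.

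Choose 1-periodic open neighborhoods $O_m\supset F_m$ with disjoint closures. Choose a smooth 1-periodic $\psi$ equal to $b'/2-b$ on $O_{2b+b'}$. Set $f(x)=x+\kappa\psi(x)$, with $\kappa$ so small that $\kappa(\sup|\psi|+\sup|\psi'|)\le\varepsilon$.

**Step 2: a finite mask.** Let $j_t$ be an independent stationary random walk on $\mathbb Z_q$ with steps uniform on $\{26,\dots,75\}$. Define $D_t\in\mathbb Z_q^{q+1}$ by $D_{t,0}=j_t$ and, for $1\le i\le q$,
$$D_{t,i}=\begin{cases}25m_t,&|i-j_t|_q\le10,\\ \text{a fresh uniform variable},&\text{otherwise.}\end{cases}$$

We claim that $D_{t+1}+D_{t+2}$ is uniform given $(\Gamma,B,B')$ and $D_{\le t}$. Its coordinate $0$ is $2j_t+2\delta+\delta'$, where $\delta,\delta'$ are the two steps. Here $2\delta$ is uniform on the even residues and $\delta'$ has uniform parity, so this coordinate is uniform. Also $|j_{t+1}-j_{t+2}|_q\ge25$. Given the walk, every other coordinate therefore contains a fresh uniform summand. This proves the claim. By conditioning on all but the last two terms, it extends to $D_{t+1}+\dots+D_{t+k}$ for every $k\ge2$.

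Take $h_0$ uniform on $\mathbb Z_q^{q+1}$ and independent of everything above. Define $h_t$ for all $t$ by
$$h_{t,i}-h_{t-1,i}\equiv D_{t,i}-\lfloor q^{i+1}U_t\rfloor\pmod q.$$
Each $h_t$ is uniform and independent of $(\Gamma,B,B',D)$, so the joint process is stationary. By the claim, for sparse $T$ the $(h_t)_{t\in T}$ are i.i.d. uniform and independent of $(\Gamma,B,B')$.

**Step 3: a Gaussian mask.** Put $x(h)=\sum_{i=0}^qh_iq^{-i-1}$, with digits in $\{0,\dots,q-1\}$. Cut $[0,1)$ into $q^{q+1}$ consecutive intervals of equal probability under $\mathcal N(0,\tau^2)$ modulo one. Label their interiors $I_h$ in the order of $x(h)$. The wrapped Gaussian tends to the uniform law as $\tau\to\infty$. We may therefore fix $\tau$ so that every point of $I_h$ is within $2q^{-q-1}$ of $x(h)$.

Given all previous variables, draw the $\Gamma'_t$ independently from $\mathcal N(0,\tau^2)$ conditioned on $I_{h_t}+\mathbb Z$. Let $X_t=U_t+\Gamma'_t-\Gamma'_{t-1}$. Then:

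- **(P1)** For sparse $T$, the $(\Gamma'_t)_{t\in T}$ are i.i.d. $\mathcal N(0,\tau^2)$ and independent of $(\Gamma,B,B')$.
- **(P2)** $X_t\in F_{m_t}$.

Property (P1) follows from Step 2. For (P2), we have $\|q^iX_t-D_{t,i}/q\|\le6/q$ for $0\le i\le q$. The lower digits of $U_t+x(h_t)-x(h_{t-1})$ contribute at most $2/q$ to this error, and each of the two Gaussian masks contributes at most $2/q$. So $j_t$ is a witness for $X_t\in F_{m_t}$. This argument uses only that each $\Gamma'_t$ lies in the closure of $I_{h_t}+\mathbb Z$.

**Step 4: a Markov cause.** Apply Fact A.2 to each $\Gamma'_t$, using its conditional density. This puts $X$ in mask form over the one-vertex graph, with
$$\omega_t=(\Gamma_t,B_t,B'_t,D_t,h_t,a_t,n_t).$$
Proposition 2.4 replaces $\Gamma'_t$ by $a_t+H_t$ and makes $X$ a stationary VAR. It preserves the joint law with $\omega$ on sparse sets, so (P1) persists. The new mask stays in the closure of $I_{h_t}+\mathbb Z$, so (P2) persists. We keep the same notation.

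**Step 5: the aggregated law.** Let $Y_t=f(X_t)+N_t$ with independent $N_t\sim\mathcal N(0,4\tau^2)$. By (P2),
$$Y_t=X_t+\Theta_t+N_t,\qquad\Theta_t=\kappa(B'_t/2-B_t).$$
By (P1) and Fact A.3, the process $(X,Y)$ is aggregation equivalent, jointly with the bits, to the i.i.d. process
$$X^*_t=\xi_t+\kappa(B_t+B'_t/2),\qquad Y^*_t=\xi_t+N_t+\kappa B'_t,$$
where the $\xi_t\sim\mathcal N(0,4\tau^2)$ are independent of the bits and of $N$. Now
$$X^*_t-\tfrac12Y^*_t=\tfrac12(\xi_t-N_t)+\kappa B_t.$$
This is independent of $Y^*_t$, since $\xi_t+N_t$ and $\xi_t-N_t$ are independent. Both $\overline Y$ and $e=\overline X-\overline Y/2$ have fourth cumulant $-k\kappa^4/8\ne0$. This proves part 2.

For part 3, note that
$$\operatorname{Var}(\overline Y\mid\overline X=x)=4k\tau^2+\operatorname{Var}(\overline\Theta\mid\overline X=x).$$
Here $\overline X$ is $\kappa(\overline B+\overline{B'}/2)$ plus an independent Gaussian. By Bayes' formula, the last variance is continuous and positive. It tends to zero as $x\to\infty$, because the posterior concentrates on all bits being one. An ANM $\overline X\to\overline Y$ would make it constant.

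For part 1, let $S$ be the support of $X_t$. It lies in the union of the disjoint closed sets $F_m$ and meets each of them, so $S\ne\mathbb R$. Every conditional law of $X_t$ given $Y_t=y$ has support $S$. Its mean $\mu(y)$ is differentiable, with
$$\mu'(y)=\frac{\operatorname{Cov}(X_t,f(X_t)\mid Y_t=y)}{4\tau^2}>0,$$
because $f$ is strictly increasing. Under an ANM $Y\to X$, almost all these conditional laws would be translates of one another. Then $S$ would have the periods $\mu(y)-\mu(y')$ for almost all $y,y'$, and these include arbitrarily small nonzero numbers. A nonempty closed set with such periods is $\mathbb R$, a contradiction.

Finally, divide $X$ and $Y$ by $2\tau$. This standardizes the noise and preserves the bound on $f$. ∎

*Proof of Remark 3.2.* We work before the final rescaling. Given $(m_1,m_2)=(m,m')$, the sum $X_1+X_2$ has a Gaussian density $\varphi_{mm'}=\varphi_{m'm}$. The set $F_m+F_{m'}$ carries this law and is closed by periodicity, so it equals $\mathbb R$.

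Let $w_m(x)$ be $e^{-x^2}$ times a smooth nonnegative periodic function that is positive exactly on $O_m$. Then $w_m*w_{m'}>0$ everywhere. Hence
$$\frac1{16}\sum_{m,m'}\varphi_{mm'}(x_1+x_2)\,\frac{w_m(x_1)\,w_{m'}(x_2)}{(w_m*w_{m'})(x_1+x_2)}$$
is a smooth symmetric probability density, and it defines a reversible stationary chain. The law of $(X_1+X_2,m_1,m_2)$ is unchanged and $\psi(X_t)=\Theta_t$ still holds. So the law of $(\overline X,\overline Y)$ at $k=2$ is unchanged. The proof of part 1 applies with the closures of the $O_m$ in place of the $F_m$. ∎

## C. Proofs for Conditional Independence Consistency

*Proof of Theorem 4.1.* It suffices to put $X^*$ in mask form with a single sequence $\omega$. We then assign $\omega$ to the root and apply Proposition 2.4.

Let $Z_0$ be uniform on $[0,1)^d$ and independent of $X^*$. Define $Z_t\in[0,1)^d$ and $J_t\in\mathbb Z^d$ for all $t$ by
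$$X^*_t=J_t+Z_t-Z_{t-1}.$$
Each $Z_t$ is uniform and independent of the whole process $X^*$, so $(X^*_t,J_t,Z_t)$ is stationary. Write $\zeta_t=(Z_{t-2},Z_{t-1},Z_t)$. Given the past, $(J_t,Z_t)$ has density $\Phi_t(\zeta_t)$ with respect to counting and Lebesgue measure, where
$$\Phi_t(z,z',z'')=p\big(J_t+z''-z'\mid J_{t-1}+z'-z\big).$$

Using fresh randomness, draw $A_t$ uniformly from $(0,\Phi_t(\zeta_t))$. The set
$$\Omega_t=\{\zeta\in[0,1)^{3d}:\Phi_t(\zeta)>A_t\}$$
contains $\zeta_t$ and depends only on $(J_{t-1},J_t,A_t)$. It is relatively open by lower semicontinuity, so its maximal half-open $q$-adic cubes partition it. Let $Q_t=Q^0_t\times Q^1_t\times Q^2_t$ be the cube containing $\zeta_t$, and put $\omega_t=(J_t,A_t,Q_t)$.

Given the past, the density of $(\omega_t,Z_t)$ on $\{A_t>0\}$ is
$$\mathbf 1\{Q_t\text{ is a maximal cube of }\Omega_t\}\;\mathbf 1\{Z_{t-2}\in Q^0_t\}\;\mathbf 1\{Z_{t-1}\in Q^1_t\}\;\mathbf 1\{Z_t\in Q^2_t\}.$$
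The first factor does not involve $Z$. Multiply these densities over $-L\le t\le L$, and condition on the past before $-L$ and on $\omega_{-L},\dots,\omega_L$. The variables $Z_t$ with $-L\le t\le L-2$ are then independent, and $Z_t$ is uniform on
$$Q^2_t\cap Q^1_{t+1}\cap Q^0_{t+2}.$$
This conditional law depends only on $\omega$. By the tower property it also holds given $\omega_{\le L}$. Letting $L\to\infty$, it holds for every finite set of times given all of $\omega$.

Intersecting $q$-adic cubes are nested, so the displayed set is a cube $a_t+[0,q^{-n_t})^d$. Put
$$H^*_t=Z_t-a_t,\qquad U_t=J_t+a_t-a_{t-1}.$$
Given $\omega$, all coordinates of all $H^*_t$ are independent and uniform on their intervals. Both $U_t$ and $n_t$ are functions of $\omega_{\le t+2}$. Shifting the index of $\omega$ by two gives the mask form. ∎

*Proof of Corollary 4.2.* For any DAG, Lebesgue-almost every choice of coefficients and noise variances gives a faithful linear Gaussian model (Spirtes et al., 2000, Theorem 3.2). Take coefficients near zero and variances near $k$. This gives a covariance matrix $kI+\Delta_k$ that is Markov and faithful to $G_k$, with $\|\Delta_k\|_{\mathrm{op}}\le2^{-k-2}$.

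Let $X^*$ be the centered stationary Gaussian process with spectral density
$$\Psi(\lambda)=I-|1-e^{i\lambda}|^2\sum_{j\ge2}\Delta_j\cos(j\lambda)\;\succeq\;\tfrac12I.$$
Its level-$k$ window covariance is
$$\frac1{2\pi}\int_{-\pi}^{\pi}\frac{2-2\cos k\lambda}{|1-e^{i\lambda}|^2}\,\Psi(\lambda)\,d\lambda=kI+\Delta_k.$$
Since $\Psi\succeq I/2$, the process $X^*$ is in law the sum of a stationary process and independent Gaussian white noise. Include the first summand in the root's sequence $\omega$, and apply Fact A.3 to each coordinate of the second. Proposition 2.4 gives the required VAR. ∎

*Proof of Theorem 4.3.*

**Sufficiency.** Suppose $\mathcal C(G')\subseteq\mathcal C(G)$. Let $X'$ be a noise-driven VAR on $G'$ with noises $N'_j$, and let $\sigma>0$. The descendants of $j$ in $G'$ have a common ancestor $s(j)$ in $G$. Include $N'_{j,t}$ in $\omega_{s(j),t}$.

If $j$ is an ancestor of $v$ in $G'$, then $s(j)$ is an ancestor of $v$ in $G$. So $X'_{v,t}$ is a function of $(\omega_{s,\le t}:s\in\mathrm{An}_G(v))$, and this function is time-homogeneous by stationarity.

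Put $\sigma_0=\sigma/\sqrt2$, and let $W'$ be independent standard white noise. Apply Fact A.3 to each $\sigma_0W'_v$ and include the resulting variables in $\omega_v$. Then $X'+\sigma_0W'$ has mask form over $G$, and every $\omega_s$ is i.i.d. Proposition 2.4 gives a noise-driven $X\approx X'+\sigma_0W'$ on $G$ with all edges active. Adding independent noise preserves equivalence, so
$$X+\sigma_0W\approx X'+\sigma W.$$

**Necessity.** Let $A\in\mathcal C(G')\setminus\mathcal C(G)$ and $m=|A|$. Consider a member of $\mathcal A(G)$ with square-integrable window sums $S_v$. Each $S_v$ is a function of the independent blocks $(N_{u,\cdot},W_{u,\cdot})$ with $u\in\mathrm{An}_G(v)$.

Reveal the $d$ blocks in any order, and let $\partial_uS_v$ be the martingale increment at block $u$. It vanishes unless $u\in\mathrm{An}_G(v)$. Each $u$ is an ancestor of at most $m-1$ members of $A$. Orthogonality and the Cauchy–Schwarz inequality give
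$$\operatorname{Var}\Big(\sum_{v\in A}S_v\Big)=\sum_u\mathbb E\Big(\sum_{v\in A}\partial_uS_v\Big)^2\le(m-1)\sum_{v\in A}\operatorname{Var}S_v.\tag{1}$$

Now let $j$ be a common ancestor of $A$ in $G'$. Let component $j$ be a unit-variance Gaussian AR(1) with coefficient $1-\delta$. Let every other descendant of $j$ copy its predecessor on a shortest path from $j$, plus Gaussian noise of variance $\delta$. Let the remaining components be Gaussian white noise, and take $\sigma^2=\delta$.

For fixed $k$ and $v,w\in A$, we have $\operatorname{Cov}(S_v,S_w)\to k^2$ as $\delta\to0$. The two sides of (1) tend to $m^2k^2$ and $m(m-1)k^2$. So this model violates (1) for small $\delta$. ∎

## D. Proof for Smooth Models

*Proof of Theorem 5.1.* Let $r$ be a root of $G$, and take $\rho$ and the edge bits $\beta$ as in Appendix A. Define the finite-valued message
$$m_{v,t}=\Big(X^*_t,\dots,X^*_{t+d-\ell\rho(r,v)};\ (\beta_{vw,t})_{v\to w};\ (\beta_{uv,t-\ell})_{u\to v}\Big).$$
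It is a function of $m_{v,t-1}$, $m_{\mathrm{pa}(v),t-\ell}$ and fresh finite-valued noise. At the root, this noise generates one new transition of $X^*$.

Embed the message sets of all vertices of all rooted graphs in one finite abelian group $\Lambda$. Let the $R_{v,t}$ be i.i.d. uniform on $\Lambda$. Let the $c_v$ be independent stationary walks on $\mathbb Z_3$ with steps $\pm1$. Take these independent of each other and of the messages, and put
$$h_{v,t}=(c_{v,t},\ R_{v,t},\ R_{v,t-1}+m_{v,t}).$$

Choose $\gamma:\mathbb Z_3\times\Lambda^2\to[0,\varepsilon_0]$ so that $\gamma(h)-\gamma(h')$ determines $(h,h')$ whenever $h\ne h'$. Rescaled distinct powers of two have this property. Take $\varepsilon_0\le\varepsilon/2$, and smaller than a quarter of every nonzero gap between coordinate values of $X^*$. Set
$$X^0_{v,t}=X^*_{v,t}+\gamma(h_{v,t})-\gamma(h_{v,t-1}).$$

The value $X^0_{v,t}$ determines $X^*_{v,t}$ by rounding. Since $c_{v,t}\ne c_{v,t-1}$, it then determines $(h_{v,t},h_{v,t-1})$, and hence $m_{v,t}$. Thus $X^0_{v,t}$ can be computed from $X^0_{v,t-1}$, $X^0_{\mathrm{pa}(v),t-\ell}$ and fresh finite-valued noise. So $X^0$ is a finite-state VAR on $G$.

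For sparse $T$, the pairs $(R_{v,t},R_{v,t-1}+m_{v,t})$ with $t\in T$ use disjoint keys. They are therefore i.i.d. uniform on $\Lambda^2$ and independent of $(X^*,c)$. Hence $X^0\approx X^1$, where $X^1$ is defined in the same way with fresh uniform pairs at every time. The process $X^1$ does not depend on $G$.

Finally, add i.i.d. noise with a $C^\infty$ density on $[-\varepsilon_1,\varepsilon_1]$ to every coordinate of $X^0$ and $X^1$. Call the results $X$ and $X^\circ$. Take $\varepsilon_1\le\varepsilon/2$, and smaller than a quarter of every nonzero gap between the possible coordinate values. Then $X\approx X^\circ$, and $\|X^\circ_t-X^*_t\|_\infty\le\varepsilon$.

Rounding $X$ recovers $X^0$. Extend each finite-state mechanism to a bounded smooth function of its state arguments that is constant on the $\varepsilon_1$-box around each state. This makes $X$ a VAR on $G$ with smooth mechanisms. The conditional density of each component is a finite mixture of smoothly shifted copies of the noise density, so the transition density is $C^\infty$. The bits $\beta_{uv,t}$ make every edge active, as in Appendix A. ∎
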